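# Information Similarity and Collective Action: A Proof by Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basak, Deb, and Kuvalekar compare maximal participation in a two-group regime-change game as the groups' signals become more similar. They work with finitely many signals, pure strategies, and a bound on the pivotal probabilities. Similarity weakly raises maximal participation in encouragement environments. Under their Condition M, it weakly lowers it in discouragement environments. This note gives a short, self-contained proof of both results. The first follows from one construction: starting from all signals, delete those at which participating does not pay. The survivors form an equilibrium that contains every equilibrium under every less similar information structure. For the second, I condense the original argument and add an explicit example of a strict decrease.

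## 1. Introduction

How much must one know about the equilibria of a collective action game to tell whether more similar information raises participation?

Basak, Deb, and Kuvalekar (2024), henceforth BDK, study two groups that each observe one of finitely many signals and each follow a pure strategy. An environment is one of *encouragement* if a participant is more likely to be pivotal when the other group joins, and one of *discouragement* if she is less likely to be. Under a bound on the pivotal probabilities (Assumption 1 below), their main result has two parts. More similar information weakly raises maximal equilibrium participation in the first case. Given an additional Condition M, it lowers it in the second, weakly and sometimes strictly.

The obstacle in the first part is that equilibria can be asymmetric, and greater similarity can destroy an asymmetric equilibrium. BDK therefore first prove a structural lemma: the maximal equilibrium is unique and symmetric. To do so, they merge the groups' participation sets, define an operator that adds signals, show that it preserves the participants' incentives, and iterate it. They then carry the symmetric equilibrium over to the new information structure, checking both incentive constraints again.

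The proof here needs neither stage. It constructs the answer directly from the new information structure, as the following example illustrates.

**Example:** Each group has two members, success requires all four agents, and participating costs $0.4$. Success is worth $1$ in the good state and $0$ otherwise. Signals $\ell,m,h$ are equally likely in the good state and give it posterior probabilities $\frac14,\frac12,1$.

Suppose first that the groups' signals are independent in the good state. Participation at $\ell$ is worth at most $\frac14$, so delete $\ell$. Participation at $m$ is now worth at most $\frac12\cdot\frac23<0.4$, so delete $m$. Participation at $h$ is now worth at most $\frac13$, and nothing survives.

Suppose instead that the signals are a common draw with probability $\frac12$ and independent otherwise. Again $\ell$ is deleted. But participation at $m$ and $h$ is then worth $\frac5{12}$ and $\frac56$, so both survive.

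The same procedure works in every encouragement environment. One line of inequalities shows that the survivors form an equilibrium. A second shows that no signal used in an equilibrium under less similar information is ever deleted. Asymmetric equilibria need no separate treatment, and the structural lemma becomes a corollary.

### 1.1. Related Literature

The model and both comparative statics results are due to BDK, who trace the similarity order to Meyer (1990). My comparisons refer to the July 2024 version of their paper. I have not checked the proofs in the 2026 journal version.

The two elementary properties of payoffs used for Theorem 1 also appear in their proof. The simplification lies in the construction that exploits them. For the inequality in Theorem 2, I claim no new idea: the argument is their second step with its cases merged. Basak, Deb, and Kuvalekar (2026) obtain related results for symmetric equilibria of coordination games.

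Deletion is a standard technique. It yields the cores of a network (Seidman, 1983) and the extremal equilibria of supermodular games (Milgrom and Roberts, 1990), and it resembles the iteration behind common $p$-belief (Monderer and Samet, 1989). The closest uses are in Gagnon and Goyal (2017) and Langtry, Taylor, and Zhang (2024), who identify maximal equilibria of network threshold games with cores. Those games have strategic complementarities, which the present game need not have. The observation here is that, under encouragement, it suffices to run the deletion on the participants' constraint alone.

## 2. The Regime-Change Game

The state is $\theta\in\{0,1\}$, with a fixed prior. Groups $g=1,2$ have identically distributed sizes $\mathbf N_g$ with mean $N>0$. Each agent chooses whether to participate at cost $c>0$. If more than $\bar n$ agents participate, everyone receives $\theta$. The threshold $\bar n$ may be random, and neither it nor the sizes are observed. As in BDK, one agent cannot succeed alone, so $\bar n\ge1$.[^1]

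[^1]: This convention is built into the equilibrium conditions in BDK's Proposition 1. Without it, maximal equilibrium participation can be undefined. With groups of exactly two, $\Pr(\bar n=0)>\frac12$, and $c$ equal to half the largest posterior, no group is willing to participate, yet a lone agent would.

### 2.1. Information Structure

All members of group $g$ observe a signal $\mathbf X_g$ from a finite set $\mathcal X$. The variables $(\theta,\mathbf X_1,\mathbf X_2)$, $\mathbf N_1$, $\mathbf N_2$, and $\bar n$ are independent. An information structure $\mathscr P$ specifies an exchangeable distribution of $(\mathbf X_1,\mathbf X_2)$ in each state. For $x\in\mathcal X$ and $S\subseteq\mathcal X$, write

$$
\begin{aligned}
\mu(x)&=\Pr(\theta=1\mid \mathbf X_g=x),\\
\mathbb P^1(S)&=\Pr(\mathbf X_g\in S\mid\theta=1),\\
\mathscr P_x(S)&=\Pr(\mathbf X_{-g}\in S\mid \mathbf X_g=x,\ \theta=1).
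\end{aligned}
$$

If $\mu(x)=0$, let $\mathscr P_x$ be the point mass at $x$. This choice affects no payoff.

### 2.2. Strategies and Participation

Members of a group use the same pure strategy. A profile is thus a pair $(P_1,P_2)$ of arbitrary subsets of $\mathcal X$, and group $g$ participates when its signal lies in $P_g$. By independence, expected participation in state $1$ is

$$
\mathscr V(P_1,P_2)=N\,[\mathbb P^1(P_1)+\mathbb P^1(P_2)].
$$

Let $\mathscr V^*(\mathscr P)$ be the maximum of $\mathscr V$ over the profiles that are Bayes Nash equilibria under $\mathscr P$. It exists because there are finitely many profiles and $(\emptyset,\emptyset)$ is an equilibrium.

### 2.3. Comparing Information Similarity

**Definition 1.** $\mathscr P$ is *more similar* than $\widehat{\mathscr P}$, written $\mathscr P\succeq\widehat{\mathscr P}$, if the two have the same marginals in each state and

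$$
\mathscr P_x(S)\ge\widehat{\mathscr P}_x(S)\quad\text{whenever }x\in S. \tag{CAD}
$$

In state $1$, this is BDK's concentration-along-diagonal order. Their reverse inequality for $x\notin S$ is (CAD) applied to the complement of $S$. In state $0$ only the marginals are restricted, as in the strongest form of their theorems. The functions $\mu$ and $\mathscr V$ are the same under both structures.

## 3. Similarity and Maximal Participation

### 3.1. Preliminaries

Take an agent in group $g$. Under her own beliefs about the group sizes, let

$$
\Lambda_b=\Pr(\mathbf N_g-1+\mathbf N_{-g}=\bar n),\qquad
\Lambda_o=\Pr(\mathbf N_g-1=\bar n),\qquad
\Lambda_{-o}=\Pr(\mathbf N_{-g}=\bar n).
$$

These are her chances of being pivotal when both groups, only her own, or only the other participate. They are the same for both groups. I maintain BDK's standing assumption.

**Assumption 1.** $\Lambda_{-o}\le\max\{\Lambda_b,\Lambda_o\}$.

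Participating gains her one unit exactly when $\theta=1$ and $\bar n$ others participate. Suppose she sees $x$ and the other group participates on $S$. Her expected benefit from participating is

$$
\begin{aligned}
B_x(S)&=\mu(x)\big[\Lambda_b\,\mathscr P_x(S)+\Lambda_o\,(1-\mathscr P_x(S))\big] &&\text{if her group participates,}\\
D_x(S)&=\mu(x)\,\Lambda_{-o}\,\mathscr P_x(S) &&\text{if it does not.}
\end{aligned}
$$

Hence $(P_1,P_2)$ is an equilibrium exactly when, for both $g$,

$$
B_x(P_{-g})\ge c\quad\text{for all }x\in P_g, \tag{P}
$$

$$
D_x(P_{-g})\le c\quad\text{for all }x\notin P_g. \tag{NP}
$$

Write $\widehat B$ and $\widehat D$ for the same quantities under $\widehat{\mathscr P}$. *Encouragement* means $\Lambda_b>\Lambda_o$, and *discouragement* means $\Lambda_b<\Lambda_o$.

### 3.2. Encouragement Environment

**Theorem 1.** *Suppose that $\Lambda_b>\Lambda_o$ and Assumption 1 holds. Every $\mathscr P$ has an equilibrium $(C,C)$ with the following property: if $\mathscr P\succeq\widehat{\mathscr P}$ and $(P_1,P_2)$ is an equilibrium under $\widehat{\mathscr P}$, then $P_1,P_2\subseteq C$. In particular,*

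$$
\mathscr P\succeq\widehat{\mathscr P}\implies \mathscr V^*(\mathscr P)\ge\mathscr V^*(\widehat{\mathscr P}).
$$

Appendix A.1 obtains $C$ as in the example. An agent whose signal is deleted would not participate even alongside her own group, so she will not do so without it. An agent who participated under $\widehat{\mathscr P}$ is now at least as confident of support, so her signal survives.

### 3.3. Discouragement Environment

The next condition is BDK's, with denominators cleared.

**Definition 2 (Condition M).** $\widehat{\mathscr P}$ satisfies *Condition M* if, for every profile with $\mathscr V(P_1,P_2)>\mathscr V^*(\widehat{\mathscr P})$, there are a group $i$ and a signal $x$ such that either

- (M1) $x\in P_i\cap P_{-i}$ and $\widehat B_x(P_i)<c$, or
- (M2) $x\in P_i\setminus P_{-i}$ and $\widehat D_x(P_i)>c$.

**Theorem 2.** *Suppose that $\Lambda_b<\Lambda_o$ and Assumption 1 holds. If $\widehat{\mathscr P}$ satisfies Condition M, then*

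$$
\mathscr P\succeq\widehat{\mathscr P}\implies \mathscr V^*(\mathscr P)\le\mathscr V^*(\widehat{\mathscr P}).
$$

*In every such environment, the inequality is strict for some prior, cost, and pair of information structures satisfying these hypotheses.*

Both alternatives in Condition M describe a deviation by a member of group $-i$ at a signal in $P_i$. At such a signal, similarity makes her more confident that group $i$ participates, and this strengthens either deviation. Appendix A.2 gives the proof and the strict example.

## 4. Discussion

**The maximal equilibrium:** Taking $\widehat{\mathscr P}=\mathscr P$ in Theorem 1 shows that $(C,C)$ contains every equilibrium under $\mathscr P$. So $C$ does not depend on the order of deletion, and $\mathscr V^*(\mathscr P)=2N\,\mathbb P^1(C)$. By (P), each signal in $C$ has positive probability in state $1$, so no other equilibrium attains this value. This recovers BDK's structural lemma and computes the maximal equilibrium in at most $|\mathcal X|$ deletions.

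**Scope:** The proofs allow asymmetric and nonmonotone strategies. They do not use BDK's assumption that $\mu$ is injective. Like the original theorems, they concern two groups and pure strategies.

## A. Appendix: Proofs

### A.1. Proof of Theorem 1

Since $\Lambda_b>\Lambda_o$, the benefit $B_x(S)$ is nondecreasing in $\mathscr P_x(S)$. Assumption 1 gives $\Lambda_{-o}\le\Lambda_b$, so $D_x(S)\le B_x(S)$.

Start from $S=\mathcal X$. As long as some $x\in S$ has $B_x(S)<c$, delete one such $x$. Let $C$ be the final set.

The profile $(C,C)$ satisfies (P) because the process has stopped. It satisfies (NP) because each $x\notin C$ was deleted from some $S\supseteq C$, so that

$$
D_x(C)\le D_x(S)\le B_x(S)<c.
$$

Now let $(P_1,P_2)$ be an equilibrium under $\widehat{\mathscr P}$. As long as $S$ contains $P_1$ and $P_2$, every $x\in P_g$, for either $g$, satisfies

$$
B_x(S)\ge\widehat B_x(S)\ge\widehat B_x(P_{-g})\ge c,
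$$

by (CAD), the inclusion $P_{-g}\subseteq S$, and (P), respectively. So no element of $P_1\cup P_2$ can be the first of them to be deleted. Hence $P_1,P_2\subseteq C$, and $\mathscr V(P_1,P_2)\le\mathscr V(C,C)\le\mathscr V^*(\mathscr P)$. ∎

### A.2. Proof of Theorem 2

Take a profile with $\mathscr V(P_1,P_2)>\mathscr V^*(\widehat{\mathscr P})$, and take $i$ and $x$ from Condition M. Since $x\in P_i$ and $\Lambda_b<\Lambda_o$, (CAD) gives

$$
B_x(P_i)\le\widehat B_x(P_i)\qquad\text{and}\qquad D_x(P_i)\ge\widehat D_x(P_i).
$$

Under $\mathscr P$, group $-i$ therefore violates (P) in case (M1) and (NP) in case (M2). No such profile is an equilibrium, so $\mathscr V^*(\mathscr P)\le\mathscr V^*(\widehat{\mathscr P})$.

**Strictness.** I use signals of the kind in BDK's introductory example. Let the states be equally likely and let $\mathcal X=\{0,1\}$. In state $0$, both signals are $0$. In state $1$, each is uniform, and the two are independent under $\widehat{\mathscr P}$ and identical under $\mathscr P$. Then $\mathscr P\succeq\widehat{\mathscr P}$, $\mu(0)=\frac13$, and $\mu(1)=1$. Set $c=(\Lambda_b+\Lambda_o)/2$.

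By Assumption 1, every benefit at signal $0$ is at most $\Lambda_o/3<c$, so abstaining there is strictly optimal. Also,

$$
\widehat B_1(\{1\})=c>\Lambda_b=B_1(\{1\}).
$$

Thus $(\{1\},\{1\})$ is an equilibrium under $\widehat{\mathscr P}$ but not under $\mathscr P$, and

$$
\mathscr V^*(\widehat{\mathscr P})=N>N/2\ge\mathscr V^*(\mathscr P).
$$

Finally, Condition M holds. A profile with $\mathscr V>N$ has $P_i=\mathcal X$ for some $i$, and $P_{-i}$ contains some signal $x$. Then $\widehat B_x(P_i)=\mu(x)\Lambda_b<c$, which is (M1). ∎
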